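\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\imp}{\mathit{Imp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoF}{\mathrm{PoF}}
\newcommand{\be}{\bar e}

\title{Fair Ranking at a Price:\\Tight Limits on User Utility under Impact-Based Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that ranks items fairly gives up some of the utility it could offer its users. Saito and Joachims proposed envy-freeness of impact as the fairness criterion, and a merit-weighted Nash Social Welfare objective, the $\alpha$-NSW, for recovering utility. We determine how much utility can be guaranteed in their position-based model. For every non-increasing examination function and every envy factor $c\ge1$, we give a formula for the worst-case loss that is correct within a factor of $20$. The lower bound uses items of equal merit. The upper bound holds in all markets, provided that envy toward an item of higher merit is discounted by the ratio of merits. For full rankings of $n$ items and $c=1$, the loss is a factor $\Theta(\sqrt n/\log n)$ under inverse-rank examination, $\Theta(n^{\beta^2/(1+\beta)})$ under examination $k^{-\beta}$ with $0<\beta<1$, and $\Theta(\log\log n)$ under DCG. We then fix an examination function with finitely many exposed positions and let $n$ grow. For every fixed function linking merit to entitlement, we compute the limit of the worst-case loss divided by $\sqrt n$. The limit is the same for the weighted NSW and for fairness of exposure (where feasible), and only linear links minimize it. The $\alpha$-NSW loses a factor $\Theta(n^{\max\{1,\alpha\}/(1+\alpha)})$, so raising $\alpha$ above $1$ weakens its utility guarantee.
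\end{abstract}

\section{Introduction}

The rankings shown by an online platform serve two parties. Users want relevant items at the top, and items want to be seen by the users who find them relevant. Saito and Joachims~\cite{SJ} treat the second demand as a problem of fair division. They ask that no item envy the positions of another, and they compute rankings by maximizing the \emph{Nash Social Welfare} (NSW) of the items. To win back user utility, they weight each item by its merit raised to a power $\alpha$. Part of their motivation is that fairness of exposure~\cite{SinghJ,Biega} needs a function linking merit to exposure, and they see no principle that favors a linear link over, say, a quadratic one.

The cost to the users is studied in~\cite{SJ} through examples and experiments. This leaves open whether a better algorithm could be equally fair at a much lower cost, how the cost depends on position bias, and whether a large $\alpha$ protects the users. We answer these questions in the worst case over all markets.

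Our first result is a lower bound for every policy whose envy is at most a factor $c$. For each non-increasing examination function we define a number $\Lambda_c$, and we construct a market with equal merits in which such policies keep at most a fraction $20/\Lambda_c$ of the optimal utility. Conversely, a fraction $1/(20\Lambda_c)$ can be kept in every market, with envy adjusted for merit when merits differ. The $1$-NSW policy keeps a fraction $1/(2\Lambda_1)$, so no policy with bounded envy improves its guarantee by more than a constant factor. For long rankings, the answer differs from what the classical $\sqrt n$ bound of fair division suggests. Extrapolating from short rankings predicts a constant loss under the examination function $k^{-1/3}$, whereas the true loss is $\Theta(n^{1/12})$.

Our second result gives a reason to choose the linear link. Fix the examination probabilities $e$ of finitely many exposed positions and a link function $f$. As the number of items $n$ grows, the worst-case loss divided by $\sqrt n$ tends to
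\[
\frac{\|e\|_2}{2\|e\|_1}\sqrt{\frac{\sup_M f(M)/M}{\inf_M f(M)/M}},
\]
both for the $f$-weighted NSW and for fairness of exposure. For $f(M)=M^\alpha$ we also find the exact exponent of the loss. It is unchanged when $\alpha$ is replaced by $1/\alpha$, so squared merit is as costly as the square root of merit.

\section{Related Work}

\paragraph{Utility and Fairness in Ranking}
Fairness of exposure originates with Singh and Joachims~\cite{SinghJ} and Biega et al.~\cite{Biega}, and general link functions appear in Wang et al.~\cite{Wang}. Do et al.~\cite{Do} show that exposure proportional to merit can lower user utility while making exposure less equal. Greenwood et al.~\cite{Greenwood} study what item fairness costs the worst-off user. Singh et al.~\cite{Scoring} show that scoring rules can miss the best trade-offs between utility and fairness. We are not aware of an earlier tight bound on the cost of item envy-freeness under general position bias, or of a worst-case comparison of all link functions.

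\paragraph{The Price of Fairness}
With one exposed position, ranking is the allocation of divisible goods. For equal merits the price of envy-freeness is then $\Theta(\sqrt n)$. The lower bound is due to Caragiannis et al.~\cite{CKKK} and the upper bound to Bertsimas et al.~\cite{BFT}, whose bound for the NSW is asymptotic to $\sqrt n/2$. These are the closest predecessors of our results, and the market in Section~\ref{sec:link} extends their examples. Cao et al.~\cite{Cao} give tight bounds for proportional and max-min fairness over general convex utility sets with unequal maximal utilities. A recent preprint~\cite{Entitle} determines the price of weighted envy-freeness in cake cutting as a function of given entitlements. Our setting differs in two respects. An item can occupy only one position per user, so the whole shape of the examination function matters. In addition, entitlements are computed from the valuations through the link function.

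\paragraph{Matching Markets}
Tr\"obst and Vazirani~\cite{TV} show that Nash bargaining has envy at most $2$ in matching markets, and we use the weighted analogue for rankings. The existence of envy-free and Pareto optimal lotteries is known in great generality~\cite{HZ,CT}. To obtain such a policy with high utility, we combine the pseudo-market of Hylland and Zeckhauser~\cite{HZ} with the prices of position auctions~\cite{EOS,Varian}. Only the utility guarantee is new in that step.

\section{A Worst-Case Approach to the Cost of Fair Ranking}

\subsection{Utility and Impact}

We use the model of~\cite{SJ}. A \emph{market} has $n$ items, any finite number $m$ of users, and relevances $r(u,i)\ge0$. Item $i$ has \emph{merit} $M_i=\sum_u r(u,i)$, which we assume is positive, and $Z=\sum_iM_i$. Position $k$ is examined with probability $e_k$, where $e_1\ge\dots\ge e_n\ge0$ and $e_1>0$. We write
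\[
E_g=e_1+\dots+e_g,\qquad E=E_n,\qquad \be=E/n.
\]
A \emph{policy} draws a random ranking for each user. We identify it with the matrix $x$ of expected exposures $x_{ui}$. Each row is thus a convex combination of permutations of $e$, and the column $x_j$ is the allocation of item $j$. The impact that item $i$ would receive from this allocation is
\[
\imp_i(x_j)=\sum_u r(u,i)\,x_{uj}.
\]
We abbreviate $I_i=\imp_i(x_i)$. The \emph{user utility} is $U(x)=\sum_iI_i$, and $\OPT$ is its maximum over all policies. The uniform policy has $x_{ui}=\be$ and utility $\be Z$. Pareto optimality refers to the vector $(I_i)$.

\subsection{Fairness Criteria and Ranking Rules}

A policy is \emph{$c$-envy-free} if $\imp_i(x_j)\le cI_i$ for all $i,j$, and \emph{envy-free} if this holds with $c=1$. When merits are arbitrary, envy-freeness can guarantee no more than the uniform policy does. Indeed, the uniform policy always has utility at least $(\be/e_1)\OPT$. With a single user and relevances $(1,\epsilon,\dots,\epsilon)$, envy-freeness forces equal exposure, so this bound is tight as $\epsilon\to0$.

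The literature on fair division avoids this degenerate case by assuming equal merits. The following definition agrees with $c$-envy-freeness under that assumption and lets us state upper bounds for all markets.

\begin{definition}[Merit-Adjusted Envy-Freeness]
For $c\ge1$, a policy is \emph{$c$-MEF} if
\[
\imp_i(x_j)\le c\,\max\{1,M_j/M_i\}\,I_i\qquad\text{for all } i,j.
\]
The price $\PoF_c(e)$ is the supremum over markets of $\OPT/\max\{U(x):x\text{ is $c$-MEF}\}$.
\end{definition}

A \emph{link function} is any map $f:(0,\infty)\to(0,\infty)$. It defines two rules.
\begin{itemize}
\item The \emph{$f$-NSW} rule maximizes $\sum_if(M_i)\log I_i$. For $f(M)=M^\alpha$ this is the $\alpha$-NSW of~\cite{SJ}.
\item The \emph{$f$-exposure} rule maximizes $U(x)$ subject to $\sum_ux_{ui}$ being proportional to $f(M_i)$. It is defined on the markets where this constraint is feasible.
\end{itemize}
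The \emph{price} of a rule is the supremum of $\OPT/U(x)$ over the markets on which it is defined.

\subsection{Bounded Envy Forces a Loss of Utility}

Let $H(t)=\sum_{k:\,e_k>t}e_k^2$, and define
\begin{equation}\label{eq:Lambda}
\Lambda_c=\min\bigl\{\lambda\ge1:\ H(c\lambda e_g)\le c\lambda^2\,\be\,E_g\ \text{ for all } g=1,\dots,n\bigr\}.
\end{equation}
The minimum exists because $H$ is non-increasing and right-continuous. Substituting $\lambda=(c/d)\Lambda_c$ in the definition of $\Lambda_d$ shows that
\begin{equation}\label{eq:scale}
\Lambda_d\le(c/d)\,\Lambda_c\qquad\text{for }1\le d\le c.
\end{equation}

\begin{theorem}\label{thm:lower}
For every non-increasing examination function and every $c\ge1$, there is a market with all merits equal to $1$ in which every $c$-envy-free policy satisfies
\[
U(x)\le 20\,\OPT/\Lambda_c.
\]
Moreover, the $f$-NSW rule has price at least $\Lambda_1/40$ for every link function $f$.
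\end{theorem}

The market consists of many communities of users and one \emph{hub} user. Each community has \emph{specialists}, which the optimal policy ranks at the top, and a larger number of \emph{rivals}, which are mildly relevant there. The rest of a rival's merit lies at the hub, where it competes with most of the market, so the typical rival has low impact. A single such rival limits the exposure of all specialists in its community, since it would otherwise envy them. The index $g$ in~\eqref{eq:Lambda} determines the size of the communities. All proofs are given in the appendix.

\section{Rankings with Optimal Utility Guarantees}

The next theorem shows that no market is worse than this one by more than a constant factor.

\begin{theorem}\label{thm:upper}
The following hold for every non-increasing examination function and every market.
\begin{enumerate}
\item[(a)] The $1$-NSW policy is Pareto optimal and $2$-MEF, and its utility is at least $\OPT/(2\Lambda_1)$.
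\item[(b)] There is a Pareto optimal $1$-MEF policy with utility at least $\OPT/(5\Lambda_1)$.
\item[(c)] For every $c\ge1$, there is a $c$-MEF policy with utility at least $\OPT/(20\Lambda_c)$.
\end{enumerate}
Hence $\Lambda_c/20\le\PoF_c(e)\le20\Lambda_c$.
\end{theorem}

The $c$-MEF constraints are linear, so a linear program finds a policy as in (c). Part (b) is an existence statement. With equal merits, its policy is exactly envy-free, and averaging the envy constraints shows that no item does worse than under the uniform policy. In these markets, therefore, adding Pareto optimality and weak dominance over uniform ranking to envy-freeness changes the worst-case loss by at most a constant factor. None of the three parts needs the near-identical items that~\cite{SJ} assume in their envy guarantee.

\subsection{The Trade-Off for Common Examination Functions}

\begin{corollary}\label{cor:table}
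The prices in Table~\ref{tab:prices} hold for all $c\ge1$ and all sufficiently large $n$. The implied constants depend only on $\beta$ in the third row and are absolute in the others.
\end{corollary}

\begin{table}[ht]
\centering
\caption{The Price of Merit-Adjusted Envy at Most $c$}\label{tab:prices}
\smallskip
\begin{tabular}{lll}
\toprule
Examination function & $e_k$ for $1\le k\le n$ & $\PoF_c(e)$\\
\midrule
Precision@$K$ & $\mathbb I\{k\le K\}$ & $\Theta\bigl(1+\sqrt{n/(cK)}\bigr)$\\[2pt]
Inverse rank & $1/k$ & $\Theta\bigl(1+\sqrt{n/c}\,/\log n\bigr)$\\[2pt]
Power law, $0<\beta<1$ & $k^{-\beta}$ & $\Theta\bigl(1+(n^{\beta^2}/c)^{1/(1+\beta)}\bigr)$\\[2pt]
DCG & $1/\log_2(k+1)$ & $\Theta\bigl(1+(\log\log n)/c\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

For a fixed list of exposed positions and large $n$, Eq.~\eqref{eq:Lambda} gives $\Lambda_1=\sqrt n\,\|e\|_2/E$. This expression is bounded for full-length DCG and for $\beta<1/2$, yet the table shows that the price is unbounded in both cases. The table also says how much envy must be tolerated to guarantee a constant fraction of $\OPT$. The required factor has order $n^{\beta^2}$ under a power law and order $\log\log n$ under DCG.

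\section{Choosing the Link Function}\label{sec:link}

By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the linear link is within a factor $80$ of the best link for the NSW under every examination function. For short rankings we can be exact. In this section we fix $e_1\ge\dots\ge e_K>0$, set $e_k=0$ for $k>K$, and let $n\to\infty$. The link function does not depend on $n$.

\subsection{Which link function is best for the users?}

We measure the distance of $f$ from linearity by
\[
\kappa(f)=\sup_{\mu,\nu>0}\frac{f(\nu)/\nu}{f(\mu)/\mu}\in[1,\infty].
\]

\begin{theorem}\label{thm:link}
Fix $e_1,\dots,e_K$ and a link function $f$. For both the $f$-NSW rule and the $f$-exposure rule,
\[
\lim_{n\to\infty}\frac{\text{\rm price}}{\sqrt n}=\frac{\|e\|_2}{2E}\sqrt{\kappa(f)}.
\]
In particular, $f$ minimizes this limit if and only if $f(M)$ is a constant multiple of $M$.
\end{theorem}

The theorem assumes neither continuity nor monotonicity of $f$. It does not say that items deserve exposure in proportion to merit. It says that a platform committed to some link function obtains the best asymptotic guarantee for its users from the linear one.

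\subsection{Does a larger $\alpha$ give the users more utility?}

Table~\ref{tab:toy} shows that it need not. There are two users and one exposed position with $e_1=1$. Item $i_3$ has the highest merit but is nobody's favorite. The $\alpha$-NSW shows it to each user with the probability $t$ that maximizes $2\log(1-t)+1.5^\alpha\log t$. This is $t=1.5^\alpha/(2+1.5^\alpha)$, so the utility $2-t/2$ falls as $\alpha$ grows.

\begin{table}[ht]
\centering
\caption{A Market in Which Raising $\alpha$ Lowers User Utility ($\OPT=2$)}\label{tab:toy}
\smallskip
\begin{tabular}{c|ccc}
\toprule
 & $i_1$ & $i_2$ & $i_3$\\ \midrule
$r(u_1,i)$ & 1 & 0 & 0.75\\
$r(u_2,i)$ & 0 & 1 & 0.75\\
\bottomrule
\end{tabular}
\qquad
\begin{tabular}{c|ccc}
\toprule
$\alpha$ & 0 & 1 & 2\\ \midrule
$t$ & $1/3$ & $3/7$ & $9/17$\\
$U$ & 1.83 & 1.79 & 1.74\\
\bottomrule
\end{tabular}
\end{table}

In large markets this effect becomes polynomial.

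\begin{theorem}\label{thm:alpha}
Fix $e_1,\dots,e_K$ and $\alpha\ge0$, and let $f(M)=M^\alpha$. Both the $f$-NSW rule and the $f$-exposure rule have price
\[
\Theta\bigl(n^{\max\{1,\alpha\}/(1+\alpha)}\bigr).
\]
For $\alpha\ge1$, there are markets in which the unweighted NSW policy has $\Omega(n^{\alpha/(1+\alpha)})$ times the utility of the $\alpha$-NSW policy.
\end{theorem}

The values $\alpha=0,\,0.5,\,1,\,2$ tested in~\cite{SJ} thus have prices of order $n$, $n^{2/3}$, $n^{1/2}$ and $n^{2/3}$. A sublinear link gives too much exposure to a crowd of barely relevant items. A superlinear link gives too much to items that many users like slightly, at the expense of items that a few users like strongly. These are worst-case statements and are compatible with the experiments in~\cite{SJ}.

\section{Conclusion}

We have determined, up to absolute constants, the worst-case trade-off between merit-adjusted envy and user utility for every non-increasing examination function. The utility guarantee of the $1$-NSW cannot be improved by more than a constant factor while envy stays bounded. For a fixed list of exposed positions, the linear link is the only asymptotically optimal one, for impact and for exposure alike. We leave open whether Pareto optimal policies attain the trade-off for large $c$, and what the exact price of nonlinear links is for long rankings.

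\appendix

\section{Policies That Sort by Scores}

Throughout, $x^*$ is a deterministic policy with utility $\OPT$, and $I_i^*=\imp_i(x_i^*)$.

Given weights $w_i>0$, define the \emph{scores} $s_{ui}=w_ir(u,i)$. A policy is \emph{$w$-sorted} if each of its rows arises from a mixture of rankings that list the items by non-increasing score. By the rearrangement inequality, these policies are exactly the maximizers of $\sum_iw_iI_i$. They form a face of the polytope of policies and are Pareto optimal.

\begin{lemma}\label{lem:nsw}
Let $x$ be an $f$-NSW policy, and put $B_i=f(M_i)$, $B=\sum_iB_i$ and $w_i=B_i/I_i$. Then $x$ is $w$-sorted. For all policies $y$, items $i,j$ and sets of items $S$,
\begin{align}
\textstyle\sum_iw_i\imp_i(y_i)&\le B,\label{eq:foc}\\
\imp_i(x_j)&\le(1+B_j/B_i)\,I_i,\label{eq:envy}\\
\textstyle\bigl(\sum_{i\in S}B_i\bigr)^2&\le\textstyle(B/\be)\sum_{i\in S}B_iI_i/M_i.\label{eq:unif}
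\end{align}
In particular, the $1$-NSW policy has $U(x)\ge\be Z$.
\end{lemma}

\begin{proof}
All $I_i$ are positive, because the uniform policy has a finite objective value. Inequality~\eqref{eq:foc} is the first-order optimality condition. It is an equality at $y=x$, so $x$ is $w$-sorted. For each user, $s_{ui}\le s_{uj}$ or $x_{uj}\le x_{ui}$. In either case $s_{ui}x_{uj}\le s_{ui}x_{ui}+s_{uj}x_{uj}$, and summing over $u$ gives~\eqref{eq:envy}. Taking $y$ uniform in~\eqref{eq:foc} gives $\sum_iB_iM_i/I_i\le B/\be$, and Cauchy--Schwarz then gives~\eqref{eq:unif}. The last claim is~\eqref{eq:unif} with $B_i=M_i$ and $S$ the set of all items.
\end{proof}

The next lemma cuts each user's scores into layers, one for each constraint in~\eqref{eq:Lambda}. Let $\delta_{ug}\ge0$ be the difference between the $g$-th and $(g+1)$-st highest scores of user $u$, where the $(n+1)$-st score is $0$. The $k$-th highest score is then $\sum_{g\ge k}\delta_{ug}$. Define
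\[
\Delta_g=\sum_u\delta_{ug},\qquad p_u(t)=\sum_{g:\,e_g<t}\delta_{ug},\qquad Q(\lambda)=\sum_g\Delta_gH(\lambda e_g).
\]

\begin{lemma}\label{lem:layers}
Let $x$ be $w$-sorted and let $\lambda>0$. Then:
\begin{enumerate}
\item[(i)] $\sum_iw_iI_i=\sum_g\Delta_gE_g$.
\item[(ii)] If $x_{ui}<t$, then $s_{ui}\le p_u(t)$.
\item[(iii)] $\sum_{u,j}(x^*_{uj})^2\,p_u(x^*_{uj}/\lambda)=Q(\lambda)$.
\item[(iv)] For every set of items $S$,
\[
\sum_{i\in S}I_i^*\le\lambda\sum_{i\in S}I_i+\Bigl(Q(\lambda)\sum_{i\in S}M_i/w_i\Bigr)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), user $u$ contributes $\sum_ke_k\sum_{g\ge k}\delta_{ug}=\sum_g\delta_{ug}E_g$. For (ii), some sorted ranking places $i$ in a position $k$ with $e_k<t$, so $s_{ui}=\sum_{g\ge k}\delta_{ug}\le p_u(t)$. For (iii), each row of $x^*$ is a permutation of $e$, so the coefficient of $\delta_{ug}$ on the left is $H(\lambda e_g)$.

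For (iv), the pairs $(u,i)$ with $x^*_{ui}\le\lambda x_{ui}$ contribute at most $\lambda\sum_{i\in S}I_i$. By (ii), every other pair satisfies
\[
r(u,i)\,x^*_{ui}\le\sqrt{r(u,i)/w_i}\cdot x^*_{ui}\sqrt{p_u(x^*_{ui}/\lambda)}.
\]
Sum over these pairs and apply Cauchy--Schwarz and (iii).
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

The first claim is trivial if $\Lambda_c\le20$. Otherwise let $\lambda=\frac{39}{40}\Lambda_c$, so that $\lambda\ge8$. By~\eqref{eq:Lambda}, some $g$ satisfies $H(c\lambda e_g)>c\lambda^2\be E_g$.

\paragraph{Parameters}
Let $L$ be the number of positions with $e_k>c\lambda\max\{e_g,4E_g/n\}$. Any other position counted in $H(c\lambda e_g)$ has $e_k\le4c\lambda E_g/n$, so these positions contribute at most $4c\lambda\be E_g$ in total. Since $\lambda\ge8$,
\begin{equation}\label{eq:mass}
\sum_{k\le L}e_k^2>\tfrac12c\lambda^2\be E_g,
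\end{equation}
and in particular $L\ge1$. Set
\[
\theta=\frac{e_L}{c\lambda},\qquad b=\Bigl\lceil\frac{E_g}{\theta}\Bigr\rceil,\qquad \eta=\frac{\be}{2\theta},\qquad n_k=\Bigl\lfloor\frac{e_k}{e_L}\Bigr\rfloor\ \ (k\le L),\qquad a=\sum_{k\le L}n_k.
\]
We have $\theta>\max\{e_g,4E_g/n\}$ and $E_g/\theta\ge c\lambda\ge8$. It follows that
\[
E_g\le b\theta\le\tfrac98E_g,\qquad b\le\tfrac9{32}n,\qquad E_b\le E_g+be_g\le2b\theta,\qquad a\le E_g/e_L\le b/8.
\]
Also $\be\le E_g/n+e_g\le2\theta$, so $\eta\le1$. Let $N=\lfloor n/(a+b)\rfloor$. Since $a+b\le\frac98b<n/3$, we have $N\ge\frac34\cdot\frac n{a+b}$, and therefore
\[
\tfrac23n\le Nb\le n.
\]

\paragraph{The market}
There is one hub user and there are $N$ communities. Each community has $q=\prod_kn_k$ local users, $b$ rivals, and $n_k$ specialists of class $k$ for each $k\le L$.
\begin{itemize}
\item For each $k$, split the local users into $n_k$ equal blocks, one for each specialist of class $k$. A specialist has relevance $n_k/q$ for the users in its block.
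\item A rival has relevance $\eta/q$ for each local user of its community and $1-\eta$ for the hub.
\item The remaining $n-N(a+b)$ items have relevance $1$ for the hub.
\end{itemize}
All other relevances are $0$, so every merit is $1$. Showing each local user its class-$k$ specialist in position $k$ proves that $\OPT\ge V:=N\sum_{k\le L}n_ke_k$. From $n_k\ge e_k/(2e_L)$ and~\eqref{eq:mass},
\begin{equation}\label{eq:V}
V\ge\frac{2n}{3b}\cdot\frac{c\lambda^2\be E_g}{4e_L}=\frac{\lambda E}{6}\cdot\frac{E_g}{b\theta}\ge\frac{4\lambda E}{27}.
\end{equation}

\paragraph{The utility of a fair policy}
Let $x$ be $c$-envy-free. The hub yields total impact at most $E$. The local users of a community yield at most $\eta E_b\le\be b$ to its rivals. Hence the items that are not specialists have total impact at most $E+N\be b\le2E$.

Let $T_C$ be the total impact of the rivals in community $C$, so $\sum_CT_C\le2E$. Some rival $i$ in $C$ has $I_i\le T_C/b$. Let $j$ be a class-$k$ specialist in $C$, and let $\xi_j$ be its mean exposure over the $q$ local users of $C$. Then
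\[
\eta\,\xi_j\le\imp_i(x_j)\le cT_C/b\qquad\text{and}\qquad I_j\le n_k\xi_j.
\]
The total impact of all specialists is therefore at most
\[
\frac{2cE}{\eta b}\sum_{k\le L}n_k^2=\frac{4n}{\lambda b}\sum_{k\le L}n_k^2e_L\le\frac{6N}{\lambda}\sum_{k\le L}n_ke_k=\frac{6V}\lambda.
\]
With~\eqref{eq:V}, we obtain $U(x)\le(13.5+6)V/\lambda\le20\,\OPT/\Lambda_c$.

For the second claim, take the market for $c=2$. All merits are equal, so every $f$-NSW policy is $2$-envy-free by~\eqref{eq:envy}. Its price is thus at least $\Lambda_2/20$, which is at least $\Lambda_1/40$ by~\eqref{eq:scale}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Part (a)}
Pareto optimality and the envy bound follow from Lemma~\ref{lem:nsw}. The weights are $w_i=M_i/I_i$, so $\sum_iM_i/w_i=U(x)$, and Lemma~\ref{lem:layers}(i) gives $\sum_g\Delta_gE_g=Z$. By~\eqref{eq:Lambda},
\begin{equation}\label{eq:Q}
Q(d\Lambda_d)\le d\Lambda_d^2\,\be Z\qquad\text{for every }d\ge1.
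\end{equation}
Take $d=1$ and recall that $\be Z\le U(x)$. Lemma~\ref{lem:layers}(iv) gives $\OPT\le2\Lambda_1U(x)$.

\paragraph{Part (b)}
We construct a pseudo-market in which item $i$ has budget $M_i$. Given $w$, let position $l$ of user $u$ cost $\rho_{ul}=\sum_g\delta_{ug}(e_l-e_g)_+$. If $s$ is the $k$-th highest score of $u$, then
\[
se_l-\rho_{ul}=\sum_{g\ge k}\delta_{ug}\min\{e_l,e_g\}-\sum_{g<k}\delta_{ug}(e_l-e_g)_+.
\]
This is maximized at $l=k$, where it is non-negative. Define the continuous functions
\[
R_i(w)=\sum_u\max_l(s_{ui}e_l-\rho_{ul})\ge0,\qquad P_i(w,x)=w_iI_i-R_i(w).
\]
If $x$ is $w$-sorted, then $P_i$ is the expected cost of the positions of item $i$ in the sorted rankings that make up $x$. Consequently,
\begin{equation}\label{eq:market}
w_i\imp_i(x_j)-P_j\le w_iI_i-P_i,\qquad\sum_iP_i=\sum_g\Delta_g(E_g-ge_g).
\end{equation}

Fix $W>1/e_1$, and consider pairs $(w,x)$ with $w\in[1/e_1,W]^n$ and $x$ a policy. Map $(w,x)$ to the set of pairs $(w',x')$ in which $w'_i$ is $w_i+M_i-P_i(w,x)$ clipped to $[1/e_1,W]$ and $x'$ is $w$-sorted. This correspondence has a closed graph and non-empty convex values, so Kakutani's theorem gives a fixed point. There, $P_i>M_i$ would force $w_i=1/e_1$, and then $P_i\le w_iI_i\le M_i$, a contradiction. Hence $P_i\le M_i$, with equality unless $w_i=W$.

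If $P_i=M_i$, then $1/w_i\le I_i/M_i$, and otherwise $1/w_i=1/W$. In both cases, using~\eqref{eq:market},
\begin{equation}\label{eq:approx}
M_i/w_i\le I_i+M_i/W,\qquad\imp_i(x_j)\le\max\{1,M_j/M_i\}\,I_i+M_j/W.
\end{equation}

Write $\Lambda=\Lambda_1$. We claim that $H(2\Lambda e_g)\le4\Lambda^2\be\,(E_g-ge_g)$ for every $g$. If the left side is positive, then $e_1>2e_g$. The first position $h$ with $e_h\le2e_g$ then satisfies $2\le h\le g$, and
\[
H(2\Lambda e_g)\le H(\Lambda e_h)\le\Lambda^2\be E_h,\qquad E_h\le2E_{h-1}\le4\sum_{k<h}(e_k-e_g)\le4(E_g-ge_g).
\]
This proves the claim. With~\eqref{eq:market} it yields $Q(2\Lambda)\le4\Lambda^2\be Z$. Lemma~\ref{lem:layers}(iv) and~\eqref{eq:approx} now give
\[
\OPT\le2\Lambda U(x)+2\Lambda\sqrt{\be Z\,(U(x)+Z/W)}.
\]

Let $W\to\infty$ along a sequence on which $x$ converges and the face of $w$-sorted policies stays the same. The limit policy, again called $x$, lies in that face and is therefore Pareto optimal. It is $1$-MEF by~\eqref{eq:approx}. Summing its envy constraints over $j$ gives $EM_i\le(n+Z/M_i)I_i$. By Cauchy--Schwarz,
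\[
U(x)\ge E\sum_i\frac{M_i^2}{nM_i+Z}\ge\frac{EZ^2}{2nZ}=\frac{\be Z}2.
\]
Hence $\OPT\le(2+2\sqrt2)\Lambda U(x)\le5\Lambda U(x)$.

\paragraph{Part (c)}
For $c<4$, part (b) suffices, because $\Lambda_1\le4\Lambda_c$. For $c\ge4$, put $d=c/4$ and $\Lambda=\Lambda_d$. Let $x$ be the $1$-NSW policy, and write $p_{uj}=p_u(x^*_{uj}/(d\Lambda))$. Call a pair $(u,j)$ \emph{kept} if
\[
x^*_{uj}>\be\qquad\text{and}\qquad p_{uj}\,x^*_{uj}\le d\Lambda\,r(u,j).
\]
Let $z_{uj}=x^*_{uj}/\Lambda$ for kept pairs and $z_{uj}=0$ otherwise.

The pairs that fail the first condition contribute at most $\be Z$ to $\OPT$. By Lemma~\ref{lem:layers}(iii) and~\eqref{eq:Q}, those that fail the second contribute at most $Q(d\Lambda)/(d\Lambda)\le\Lambda\be Z\le\Lambda U(x)$. Therefore
\begin{equation}\label{eq:kept}
\OPT\le\Lambda\Bigl(\sum_j\imp_j(z_j)+\be Z+U(x)\Bigr).
\end{equation}

Consider any $u,i,j$. If $x_{ui}\ge x^*_{uj}/(d\Lambda)$, then $z_{uj}\le dx_{ui}$. Otherwise $s_{ui}\le p_{uj}$ by Lemma~\ref{lem:layers}(ii), so $s_{ui}z_{uj}\le d\,r(u,j)$. Summing over $u$ gives $w_i\imp_i(z_j)\le d(M_i+M_j)$, that is,
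\begin{equation}\label{eq:zenvy}
\imp_i(z_j)\le d\,(1+M_j/M_i)\,I_i.
\end{equation}

Define a policy $x'$ as follows. With probability $1/\Lambda$, it leaves the kept items of each user in their positions under $x^*$ and permutes the other items uniformly. Otherwise it draws a uniform ranking. Kept positions have exposure above $\be$, so the remaining positions have average exposure at most $\be$. Thus $z_{uj}\le x'_{uj}\le z_{uj}+\be$.

Let $y$ be the average of $x$, $x'$ and the uniform policy. Then $3\imp_i(y_i)\ge I_i+\be M_i$, while~\eqref{eq:envy} and~\eqref{eq:zenvy} give
\[
3\imp_i(y_j)\le(1+d)(1+M_j/M_i)I_i+2\be M_i\le4d\max\{1,M_j/M_i\}\,(I_i+\be M_i).
\]
So $y$ is $c$-MEF. By~\eqref{eq:kept} and~\eqref{eq:scale}, $\OPT\le3\Lambda_dU(y)\le12\Lambda_cU(y)$.\qed

\subsection{Proof of Corollary~\ref{cor:table}}

It suffices to estimate $\Lambda_c$. Put $F(t)=\max_gH(te_g)/E_g$ for $t\ge1$. Call $\lambda\ge1$ \emph{admissible} if $F(c\lambda)\le c\lambda^2\be$, so that $\Lambda_c$ is the least admissible value. Below, $C$ is a sufficiently large constant.

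\paragraph{Precision@$K$}
If $K<n$, then $F=1$ and $\be=K/n$, so $\Lambda_c=\max\{1,\sqrt{n/(cK)}\}$. If $K=n$, then $F=0$ and $\Lambda_c=1$.

\paragraph{Inverse rank}
Here $\be=\Theta(\log n/n)$. The value $H(te_g)$ is $0$ for $g\le t$ and lies in $[1,2]$ for $g>t$. Thus $F(t)=O(1/\log(1+t))$ for all $t$, and $F(t)=\Omega(1/\log n)$ for $t<n$. Let $\lambda_0=\sqrt{n/c}/\log n$. The value $\lambda=\max\{1,C\lambda_0\}$ has $c\lambda\ge\sqrt n/\log n$, so $F(c\lambda)=O(1/\log n)$ and $\lambda$ is admissible. If $1\le\lambda\le\lambda_0/C$, then $c\lambda\le c\lambda^2\le n/(C\log n)^2$, so $\lambda$ is not admissible.

\paragraph{Power law}
Here $E_g=\Theta(g^{1-\beta})$ and $\be=\Theta(n^{-\beta})$. The sum $H(te_g)$ runs over $k<\ell:=gt^{-1/\beta}$, and it is at most $\sum_{k<\ell}k^{-\beta}=O(\ell^{1-\beta})$. Hence $F(t)=O(t^{1-1/\beta})$. For $t<n^\beta$, the choice $g=\lfloor t^{1/\beta}\rfloor+1$ has $H(te_g)\ge1$ and gives a matching lower bound.

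The equation $(c\lambda)^{1-1/\beta}=c\lambda^2n^{-\beta}$ has the solution $\lambda_0=(n^{\beta^2}/c)^{1/(1+\beta)}$. So $\max\{1,C\lambda_0\}$ is admissible. If $1\le\lambda\le\lambda_0/C$, then $c\lambda<c\lambda_0^{1+\beta}\le n^\beta$. The lower bound on $F$ then applies, and $\lambda$ is not admissible.

\paragraph{DCG}
Here $E_g=\Theta(g/\log(g+1))$ and $\be=\Theta(1/\log n)$. The sum $H(te_g)$ runs over $k+1<(g+1)^{1/t}$, so it is non-zero exactly when $g+1>2^t$. For $t\ge2$ it is at most $\sqrt{g+1}$, which gives $F(t)=O(2^{-t/3})$. Hence $\lambda\ge1$ is admissible once $c\lambda\ge C\log\log n$.

If $t=c\lambda\le\frac12\log_2\log_2n$, the choice $g=\lfloor2^t\rfloor$ gives $F(t)\ge2^{-t}\ge(\log_2n)^{-1/2}$. For large $n$ this exceeds $t^2\be\ge c\lambda^2\be$, so $\lambda$ is not admissible.\qed

\subsection{Lower Bounds in Theorems~\ref{thm:link} and~\ref{thm:alpha}}

From now on, $e_1,\dots,e_K$ and $f$ are fixed, implied constants may depend on them, and $n$ is large. Rado's theorem~\cite{Rado} states that a vector is a convex combination of permutations of $e$ if and only if it is majorized by $e$. We use the following consequence.
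\begin{equation}\label{eq:rado}
\text{Every vector in $[0,e_K]^n$ with sum $E$ is a feasible row of a policy.}
\end{equation}

\paragraph{A common market}
Choose $\mu,\nu>0$ and positive integers $n_1,\dots,n_K$ with $G:=n-\sum_kn_k\ge K$. Let $m$ be a common multiple of the $n_k$. For each $k$, split the users into $n_k$ equal blocks. For each block, create a class-$k$ specialist with relevance $\mu n_k/m$ on that block and $0$ elsewhere. The other $G$ items are \emph{generalists}, with relevance $\nu/m$ for every user. Specialists have merit $\mu$, generalists have merit $\nu$, and $\OPT\ge\mu\sum_kn_ke_k$.

Under both rules, the mean exposure $\xi_j=\frac1m\sum_ux_{uj}$ of a specialist satisfies
\begin{equation}\label{eq:xi}
\xi_j\le\frac{f(\mu)}{f(\nu)}\cdot\frac EG.
\end{equation}
For the exposure rule, this follows from the constraint. For the NSW, strict concavity makes the vector of impacts unique. By symmetry, all generalists then have the same mean exposure $\xi\le E/G$, and the same score $s=f(\nu)/(m\xi)$ for every user. Since $G\ge K$, an item with a score below $s$ gets no exposure from that user. Hence $f(\mu)=\sum_us_{uj}x_{uj}\ge sm\xi_j$, which gives~\eqref{eq:xi}.

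The generalists have total impact at most $\nu E$, and a class-$k$ specialist has impact at most $\mu n_k\xi_j$. Therefore
\begin{equation}\label{eq:common}
U(x)\le E\Bigl(\nu+\frac{\mu f(\mu)}{f(\nu)}\cdot\frac{\sum_kn_k^2}{G}\Bigr).
\end{equation}
In each case below, $G\ge n/2$ and the right side of~\eqref{eq:xi} tends to $0$. All mean exposures required by the exposure rule then tend to $0$, so its constraint is feasible by~\eqref{eq:rado}.

\paragraph{General links}
Fix $\mu$ and $\nu$. Take $n_k=\lceil te_k/\|e\|_2\rceil$ with $t^2=n\,\nu f(\nu)/(\mu f(\mu))$. Then $\OPT\ge\mu t\|e\|_2$, and~\eqref{eq:common} gives $U(x)\le(2+o(1))\nu E$. Hence
\[
\liminf_{n\to\infty}\frac{\text{price}}{\sqrt n}\ge\frac{\|e\|_2}{2E}\sqrt{\frac{f(\nu)/\nu}{f(\mu)/\mu}}.
\]
Taking the supremum over $\mu$ and $\nu$ proves the lower bound in Theorem~\ref{thm:link}, including the case $\kappa(f)=\infty$.

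\paragraph{Power links}
Let $\mu=1$. For $\alpha\le1$, take $n_k=1$ and $\nu=n^{-1/(1+\alpha)}$. Then $\OPT\ge E$ and $U(x)=O(n^{-1/(1+\alpha)})$. For $\alpha\ge1$, take $n_k=\lfloor n/(2K)\rfloor$ and $\nu=n^{1/(1+\alpha)}$. Then $\OPT=\Omega(n)$ and $U(x)=O(n^{1/(1+\alpha)})$.

In the latter market, some policy gives each of the $\Omega(n)$ specialists impact at least $e_K$. For the unweighted NSW, Eq.~\eqref{eq:foc} therefore gives $\sum_je_K/I_j\le n$, where the sum is over specialists. Cauchy--Schwarz yields $\sum_jI_j=\Omega(n)$. This proves the last claim of Theorem~\ref{thm:alpha}.\qed

\subsection{Upper Bounds in Theorems~\ref{thm:link} and~\ref{thm:alpha}}

Write $B_i=f(M_i)$ and $B=\sum_iB_i$, and let $U$ be the utility of the rule under consideration. The exposure rule requires item $i$ to have mean exposure $\xi_i=EB_i/B$. If this is feasible, then averaging the rows of a feasible policy gives the feasible policy $x_{ui}=\xi_i$. The exposure rule therefore satisfies
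\begin{equation}\label{eq:avg}
U\ge\sum_i\xi_iM_i.
\end{equation}

\begin{lemma}\label{lem:complete}
Suppose that $\xi_i\le e_K/4$ for all $i$, and let $0<\theta\le e_K/(2e_1)$. Let $0\le z\le\theta x^*$ satisfy $\frac1m\sum_uz_{ui}\le\xi_i$ for all $i$. Then there are $\xi_i'\in[0,\xi_i]$ with $\sum_i\xi'_i\ge(1-\theta)E$ such that the exposure rule has
\[
U\ge\sum_i\imp_i(z_i)+(1-\theta)\sum_i\xi_i'M_i.
\]
\end{lemma}

\begin{proof}
Put $\xi_i'=\xi_i-\frac1m\sum_uz_{ui}$, $A_u=E-\sum_iz_{ui}$, and $A=\sum_i\xi_i'=\frac1m\sum_uA_u$. Both $A_u$ and $A$ lie in $[(1-\theta)E,E]$. The matrix $x_{ui}=z_{ui}+\xi_i'A_u/A$ has row sums $E$ and column means $\xi_i$. Its entries are at most $\theta e_1+2\xi_i\le e_K$, so it is a policy by~\eqref{eq:rado}. Finally, $x_{ui}\ge z_{ui}+(1-\theta)\xi_i'$.
\end{proof}

\paragraph{Theorem~\ref{thm:link} for the NSW}
We may assume that $\kappa=\kappa(f)$ is finite. Rescale $f$ so that $M_i\le B_i\le\kappa M_i$, and let $\lambda^*=\sqrt{\kappa n}\,\|e\|_2/(2E)$.

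Let $S=\{i:I_i>n^{-3/4}M_i\}$, $U_1=\sum_{i\in S}I_i$ and $U_2=U-U_1$. Then $B_S:=\sum_{i\in S}B_i\le\kappa n^{3/4}U$. Applying~\eqref{eq:unif} to the complement of $S$ gives $B^2-2BB_S\le(B-B_S)^2\le\kappa BU_2/\be$. Thus
\[
B\le\kappa nU_2/E+2\kappa n^{3/4}U.
\]
Items outside $S$ have $w_i\ge n^{3/4}$, so~\eqref{eq:foc} gives $\sum_{i\notin S}I_i^*\le n^{-3/4}B=O(n^{1/4})U$.

For the items in $S$, use Lemma~\ref{lem:layers}(iv) with $\lambda=e_1/e_K$. We have $H(\lambda e_g)=0$ for $g\le K$. For $g>K$, we have $H(\lambda e_g)=\|e\|_2^2$ and $E_g=E$. So $Q(\lambda)\le\|e\|_2^2B/E$ by Lemma~\ref{lem:layers}(i). Also $\sum_{i\in S}M_i/w_i\le U_1$. Altogether,
\[
\OPT\le\|e\|_2\sqrt{U_1B/E}+O(n^{1/4})U\le2\lambda^*\sqrt{U_1U_2}+O(n^{3/8})U\le(1+o(1))\lambda^*U.
\]

\paragraph{Theorem~\ref{thm:link} for the exposure rule}
Keep the scaling of $f$ and the definition of $\lambda^*$. Note that $M_i\ge B\xi_i/(\kappa E)$. If some $\xi_i$ exceeds $e_K/4$, then~\eqref{eq:avg} gives $B=O(U)$, and so $\OPT\le e_1Z\le e_1B=O(U)$.

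Otherwise, let $\theta=1/\lambda^*$, $\gamma=mE/B$ and $z_{ui}=\min\{\theta x^*_{ui},\gamma r(u,i)\}$. The column means of $z$ are at most $EM_i/B\le\xi_i$, so Lemma~\ref{lem:complete} applies. It gives $U\ge U_1+U_2$, where now $U_1=\sum_i\imp_i(z_i)$ and
\[
U_2=(1-\theta)\sum_i\xi_i'M_i\ge\frac{(1-\theta)B}{\kappa E}\sum_i(\xi_i')^2\ge\frac{(1-\theta)^3BE}{\kappa n}.
\]
Every pair $(u,i)$ satisfies
\[
r(u,i)\,x^*_{ui}\le\frac{r(u,i)\,z_{ui}}\theta+\frac{\theta\,(x^*_{ui})^2}{4\gamma}.
\]
This is immediate if $z_{ui}=\theta x^*_{ui}$, and it is the AM--GM inequality otherwise. Summing over all pairs,
\[
\OPT\le\frac{U_1}\theta+\frac{\theta\|e\|_2^2B}{4E}\le\lambda^*U_1+\frac{\lambda^*U_2}{(1-\theta)^3}\le(1+o(1))\lambda^*U.
\]

\paragraph{Theorem~\ref{thm:alpha}}
Now $B_i=M_i^\alpha$. We first dispose of the exposure rule when some $\xi_i$ exceeds $e_K/4$. For large $n$ this requires $\alpha>0$. Then $M_i=O(U)$ by~\eqref{eq:avg}, and $B=O(M_i^\alpha)$. Hence
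\[
\OPT\le e_1Z\le e_1n^{(1-1/\alpha)_+}B^{1/\alpha}=O(n^{(1-1/\alpha)_+})U.
\]
This suffices, because $1-1/\alpha\le\alpha/(1+\alpha)$. We exclude this case from here on.

Both rules satisfy $U\ge e_1\sum_iM_i^{1+\alpha}/B$. For the exposure rule this follows from~\eqref{eq:avg}. For the NSW, apply~\eqref{eq:foc} to a policy that always ranks $i$ first, which gives $I_i\ge e_1M_iB_i/B$. The power-mean inequality now yields
\begin{equation}\label{eq:B}
B\le n\,(U/e_1)^\alpha,
\end{equation}
which also holds trivially for $\alpha=0$.

Next we find numbers $\sigma_i,J_i\ge0$ with $\sum_i\sigma_i\le1$ and $\sum_iJ_i\le U$ such that each item satisfies
\begin{equation}\label{eq:dich}
I_i^*=O(J_i)\qquad\text{or}\qquad I_i^*B_i=O(B\sigma_iJ_i).
\end{equation}
For the NSW, take $J_i=I_i$ and $\sigma_i=w_iI_i^*/B$, and use~\eqref{eq:foc}. For the exposure rule, let $\sigma_i=\sum_ux^*_{ui}/(mE)$ and $\theta=e_K/(2e_1)$. Set $z_{ui}=\theta x^*_{ui}\min\{1,B_i/(B\sigma_i)\}$, reading the minimum as $1$ if $\sigma_i=0$. Then $J_i=\imp_i(z_i)$ satisfies~\eqref{eq:dich}, and $\sum_iJ_i\le U$ by Lemma~\ref{lem:complete}.

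Since $I_i^*\le e_1M_i$, the second alternative in~\eqref{eq:dich} implies $(I_i^*)^{1+\alpha}=O(B\sigma_iJ_i)$. By Cauchy--Schwarz, $\sum_i\sqrt{\sigma_iJ_i}\le\sqrt U$, and therefore
\[
\sum_i(\sigma_iJ_i)^{1/(1+\alpha)}\le n^{(\alpha-1)_+/(1+\alpha)}\,U^{1/(1+\alpha)}.
\]
Combining this with~\eqref{eq:B}, we conclude that
\[
\OPT=O(U)+O\Bigl(\bigl(nU^\alpha\cdot n^{(\alpha-1)_+}\,U\bigr)^{1/(1+\alpha)}\Bigr)=O\bigl(n^{\max\{1,\alpha\}/(1+\alpha)}\bigr)\,U.
\]
This completes the proofs of both theorems.\qed

\end{document}
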